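\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\LL}{\mathbf{L}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]

\title{On the Limits of Accelerating Average Consensus by Delayed Feedback\\ at Equal Per-Agent Control Effort}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how much outdated disagreement feedback can accelerate the continuous-time Laplacian average consensus algorithm when the largest input applied by any agent in the zero-input response may not grow. We consider constant gains and delays common to all agents, and the worst connected undirected weighted graph with at most $N$ nodes, as $N\to\infty$. With one current and one delayed term and arbitrary real gains, the best factor by which the rate of convergence can be increased is $1+(2+o(1))/\ln\ln N$, and the binary tree is an extremal graph. With nonnegative gains on any number or bounded distribution of delays, the best factor is $1+(2\beta^\star+o(1))/\ln\ln N$, where $\beta^\star\in(1,3]$ is the value of a scalar extremal problem. Thus, delay outperforms a plain increase of the gain on every graph, but in neither class by a margin that is uniform over graphs. An example with $16$ agents shows that an earlier guarantee of no extra control effort does not hold for the inputs of the agents.
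\end{abstract}

\section{Introduction}
In average consensus, networked agents compute the mean of their reference values by feeding back their disagreement with their neighbors~\cite{OFM,Tutorial}. Over a connected undirected graph, the standard algorithm converges at the rate $\lambda_2$, the smallest nonzero eigenvalue of the Laplacian. A larger gain raises this rate, and raises the inputs of the agents in the same proportion. A method of acceleration should therefore be compared with the standard algorithm at equal control effort.

Delaying the feedback is one such method. A pure delay can multiply the rate by up to $\ee$~\cite{QS,MK-TAC}. Cao and Ren~\cite{CR} delay half of the feedback and report acceleration without extra effort. Moradian and Kia~\cite{MK}, the work closest to ours, delay an arbitrary fraction $\mathsf{k}$ of the feedback. They find the accelerating delays and bound the acceleration factor by $(1-\mathsf{k})\big(1+1/W_0(\frac{1-\mathsf{k}}{\mathsf{k}\ee})\big)$, where $W_0$ is the Lambert function. This bound tends to $\ee$ as $\mathsf{k}\to1$. They also state that for $\mathsf{k}\in(0,1]$ the largest input of the agents does not increase~\cite[Theorem~IV.3]{MK}. In discrete time, acceleration by stored states and its limits are studied in~\cite{Sarlette,YCZ,EMK} in terms of the spectrum of the graph.

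The largest input of an agent, however, is not a spectral quantity. The proof of~\cite[Theorem~IV.3]{MK} passes to the eigenbasis of the Laplacian, and this step does not preserve the maximum norm. Section~\ref{sec:ex} gives a counterexample to the statement. This reopens the question that motivates~\cite{MK}: how much faster can delayed feedback be at equal effort?

In this paper, we answer this question to first order for the worst connected undirected weighted graph with at most $N$ nodes. We keep the initialization and the effort measure of~\cite{MK}. Gains and delays are constant and common to all agents, but may be tuned with full knowledge of the graph. For one delay and arbitrary real gains, the best acceleration factor is
\begin{equation}\label{eq:main1}
R_1(N)=1+\frac{2+o(1)}{\ln\ln N}.
\end{equation}
For nonnegative gains on any number or bounded distribution of delays, which includes all convex combinations of outdated feedback terms, it is
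\begin{equation}\label{eq:main2}
R_+(N)=1+\frac{2\beta^\star+o(1)}{\ln\ln N},\qquad 1<\beta^\star\le3.
\end{equation}
Additional delays thus improve the constant but not the order. We characterize $\beta^\star$ by a scalar extremal problem, which we do not solve in closed form. To our knowledge, it was not known before that these factors tend to $1$.

Our proofs borrow three ideas. The design rests on the sector of $\ell^p$ contractivity of symmetric Markov semigroups~\cite{LP}. The upper bounds use the fact that the $\ell^p$ spectrum of an infinite regular tree fills an ellipse~\cite{FP}, which on a finite tree produces approximate eigenvectors in the sense of~\cite{TE}. Finally, we read stability as the omission of values by a meromorphic function, as is done in gain margin theory~\cite{KT} and its application to consensus~\cite{YCZ}.

\emph{Organization}: Section~\ref{sec:prelim} lists the known results that we use, and Section~\ref{sec:prob} states the problem. Section~\ref{sec:main} proves~\eqref{eq:main1} and~\eqref{eq:main2}. Section~\ref{sec:ex} gives the example and Section~\ref{sec:con} concludes. The appendices treat the constant $\beta^\star$ and the extremal graphs.

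\section{Notations and Preliminaries}\label{sec:prelim}
All graphs are connected and undirected, with positive edge weights and at least two nodes. The Laplacian $\LL$ has eigenvalues $0=\lambda_1<\lambda_2\le\lambda_3\le\cdots$. We write $\|\vect{v}\|=\max_i|v_i|$, use the same symbol for the induced matrix norm, and let $|\vect{u}|_\infty=\sup_{t\ge0}\|\vect{u}(t)\|$. Since $\ee^{-t\LL}$ is stochastic, $\|\ee^{-t\LL}\|=1$ for $t\ge0$. The space of complex vectors with zero sum is $\vect{1}^\perp$. The unit point mass at $\tau$ is $\delta_\tau$, and $\hat\mu(s)=\int\ee^{-s\theta}\mu(\dd\theta)$ is the Laplace transform of a measure $\mu$.

\begin{lem}[Roots for a single delay]\label{lem:scalar}
Let $a\in\real$ and $b,\tau>0$, and consider $s+a+b\,\ee^{-s\tau}=0$.
\begin{itemize}
\item[(a)] Some root satisfies $\re s\ge-a-1/\tau$.
\item[(b)] If $b>|a|$, all roots have negative real parts if and only if $\tau<\arccos(-a/b)/\sqrt{b^2-a^2}$.
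\end{itemize}
\end{lem}
Part (a) holds because $-a+W_0(-b\tau\ee^{a\tau})/\tau$ is a root and $\re W_0\ge-1$ on $\real$~\cite{Corless}. Part (b) is~\cite[Proposition~3.15]{Niculescu}.

\begin{lem}[Sector of contractivity~\cite{LP}, see also~\cite{Haase}]\label{lem:LP}
For every graph and $2\le p<\infty$, the matrix $\ee^{-z\LL}$ is a contraction of complex $\ell^p$ whenever $|\arg z|\le\arccos(1-2/p)$.
\end{lem}

\begin{lem}[Functions that omit values]\label{lem:omit}
\leavevmode
\begin{itemize}
\item[(a)] If $\phi$ is analytic with $\re\phi>0$ on $\re s>\eta$, then $|\phi'(s)|\le\re\phi(s)/(\re s-\eta)$.
\item[(b)] Let $F_n$ be meromorphic on a domain and omit three values that converge to distinct limits. Then every subsequence has a further subsequence that converges, locally uniformly in the spherical metric, to a meromorphic function or to $\infty$. A nonconstant limit omits every limit of omitted values.
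\end{itemize}
\end{lem}
Part (a) is the Schwarz--Pick lemma. Part (b) combines the theorems of Montel and Hurwitz~\cite{Schiff}, after a M\"obius normalization of the three values. By the identity theorem, the limit in (b) is determined by its values on any segment.

\section{Problem Definition}\label{sec:prob}
With the gain absorbed in the edge weights, the standard algorithm for reference inputs $\vect{r}$ is $\dot{\vect{x}}=-\LL\vect{x}+\dot{\vect{r}}$, $\vect{x}(0)=\vect{r}(0)$. Its rate is $\lambda_2$. In its zero-input response ($\dot{\vect{r}}=\vect{0}$) the agents apply $-\ee^{-t\LL}\LL\vect{x}(0)$, so its control effort is $\|\LL\vect{x}(0)\|$. We compare it with
\begin{equation}\label{eq:alg}
\dot{\vect{x}}=\vect{u}+\dot{\vect{r}},\qquad
\vect{u}(t)=-\int\LL\vect{x}(t-\theta)\,\mu(\dd\theta),
\end{equation}
where $\vect{x}(0)=\vect{r}(0)$ and $\vect{x}(t)=\vect{0}$ for $t<0$. The \emph{design} $\mu$ is a finite real measure with compact support in $[0,\infty)$, and we set $K=\hat\mu$. The algorithm of~\cite{MK} is $\mu=(1-\mathsf{k})\delta_0+\mathsf{k}\delta_\tau$. The rate of convergence of~\eqref{eq:alg} is
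\[
\rho(\mu)=-\sup\{\re s:\ s+\lambda_iK(s)=0\text{ for some }i\ge2\}.
\]

Let $\vect{\Phi}$ be the fundamental matrix of~\eqref{eq:alg}, with $\vect{\Phi}(t)=\vect{0}$ for $t<0$, and let $\vect{V}(t)=\int\vect{\Phi}(t-\theta)\mu(\dd\theta)$. Both are right-continuous and commute with $\LL$. For large $\re s$,
\begin{equation}\label{eq:Vhat}
\hat{\vect{\Phi}}(s)=(s\vect{I}+K(s)\LL)^{-1},\qquad \hat{\vect{V}}(s)=K(s)\hat{\vect{\Phi}}(s).
\end{equation}
In the zero-input response, $\vect{u}(t)=-\vect{V}(t)\LL\vect{x}(0)$. Hence the \emph{effort ratio} of the design is
\[
E(\mu)=\sup_{\LL\vect{x}(0)\ne\vect{0}}\frac{|\vect{u}|_\infty}{\|\LL\vect{x}(0)\|}
=\sup_{t\ge0}\ \sup_{\vect{0}\ne\vect{v}\in\vect{1}^\perp}\frac{\|\vect{V}(t)\vect{v}\|}{\|\vect{v}\|}.
\]
Allowing complex $\vect{v}$ does not change the supremum, as one sees by testing with $\re(\ee^{\ii\vartheta}\vect{v})$. The best acceleration factors on a graph $\GG$ at no extra effort are
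\begin{align*}
R_1(\GG)&=\sup\{\rho(\mu)/\lambda_2:\ E(\mu)\le1,\ \mu=a\delta_0+b\delta_\tau\},\\
R_+(\GG)&=\sup\{\rho(\mu)/\lambda_2:\ E(\mu)\le1,\ \mu\ge0\},
\end{align*}
where $a,b\in\real$ and $\tau\ge0$. Our objective is to find their infima $R_1(N)$ and $R_+(N)$ over graphs with at most $N$ nodes.

Multiplying all weights by a constant only rescales time, so we may assume $\lambda_2=1$ when convenient. Also, replacing $K(s)$ by $cK(s/c)$, $c>0$, multiplies both $\rho$ and $E$ by $c$. Therefore, $R_1$ and $R_+$ measure the advantage of delay over a plain change of gain at every level of effort.

To define the constant in~\eqref{eq:main2}, let $\beta>0$. We call a nonnegative measure $\nu$ on $[1,\infty)$ \emph{$\beta$-admissible} if, for all $z$ with $\re z>-\beta$, the integral $\hat\nu(z)$ converges absolutely and
\begin{equation}\label{eq:adm}
z+\hat\nu(z)\notin(-\infty,0].
\end{equation}
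Let $\beta^\star$ be the supremum of the $\beta$ for which such a measure exists. Lemma~\ref{lem:beta} shows that $\ee^{-1}\delta_1$ is $1$-admissible and that $1<\beta^\star\le3$.

\section{Limits of acceleration using outdated feedback}\label{sec:main}
We first construct designs that work on every graph, and then show that they are optimal to first order. The construction relies on the fact that a delayed part of mass well below $1/\sqrt{\ln N}$ costs little effort, however long its delays are.

\begin{lem}[Effort of a small delayed part]\label{lem:small}
Consider a graph with at most $N$ nodes, $N\ge3$. Let $\mu=a(\delta_0+\mu_1)$, where $a>0$ and $\mu_1\ge0$ has mass $\kappa$. If $q=\kappa\sqrt{\ln N}\le1/2$, then $E(\mu)\le a(1+7q)$.
\end{lem}
\begin{proof}
Take $p=2\ln N$. The sector of Lemma~\ref{lem:LP} contains the disc with center $t>0$ and radius $2t\sqrt{p-1}/p\ge t/\sqrt{\ln N}$. We apply Cauchy's estimate on this disc in the $\ell^p$ operator norm. Passing to $\|\cdot\|$ costs a factor of at most $N^{1/p}<2$, so
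\[
\|(t\LL)^j\ee^{-t\LL}\|\le2\,j!\,(\ln N)^{j/2},\qquad j\ge1.
\]
Expanding~\eqref{eq:Vhat} in powers of $\hat\mu_1$ gives
\[
\vect{\Phi}(t)=\sum_{j\ge0}\int_{[0,t]}\frac{(-a(t-\theta)\LL)^j}{j!}\,\ee^{-a(t-\theta)\LL}\,\mu_1^{*j}(\dd\theta),
\]
where the convolution power $\mu_1^{*j}$ has mass $\kappa^j$. The term $j=0$ has norm $1$. Thus $\|\vect{\Phi}(t)\|\le1+2\sum_{j\ge1}q^j\le1+4q$. Since $\kappa\le q$, we get $E(\mu)\le a(1+q)(1+4q)\le a(1+7q)$.
\end{proof}

\begin{thm}[Acceleration available on every graph]\label{thm:design}
As $N\to\infty$, uniformly over graphs $\GG$ with at most $N$ nodes,
\[
R_1(\GG)\ge1+\frac{2-o(1)}{\ln\ln N},\qquad R_+(\GG)\ge1+\frac{2\beta^\star-o(1)}{\ln\ln N}.
\]
The designs have nonnegative gains and finitely many delays, and use no information on $\GG$ other than $\lambda_2$ and $N$.
\end{thm}
\begin{proof}
Let $\lambda_2=1$. Fix a $\beta$-admissible $\nu$ and $\beta'\in(0,\beta)$, and set
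\[
M=\hat\nu(-\beta'),\qquad T=\tfrac12\ln\ln N+\ln\ln\ln N.
\]
Form a finitely supported measure $\nu_N$ by discarding the mass of $\nu$ beyond $T$ and rounding the remaining points down to the grid $1+T^{-1}\mathbb{Z}$. On $\re z\ge-\beta'$ we have $|\hat\nu_N|\le M$. By dominated convergence, $\hat\nu_N(z_N)\to\hat\nu(z)$ whenever $z_N\to z$ in this half-plane. Define the design by
\begin{equation}\label{eq:design}
K(s)=a\Big(1+\frac1T\,\hat\nu_N\big(T(1+s/a)\big)\Big).
\end{equation}
It has the form in Lemma~\ref{lem:small}, with $\kappa=\hat\nu_N(T)/T\le M\ee^{-T}/T$ independent of $a$. Hence $q\le M/(T\ln\ln N)$. We choose $a=1/(1+7q)=1-o(1/T)$, which gives $E(\mu)\le1$.

For an eigenvalue $\lambda\ge1$, put $\xi=T(\lambda-1)\ge0$ and $s=a(-1+z/T)$. The equation $s+\lambda K(s)=0$ becomes
\begin{equation}\label{eq:scaled}
z+\hat\nu_N(z)+\xi\big(1+\hat\nu_N(z)/T\big)=0.
\end{equation}
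We claim that for large $N$ it has no solution with $\xi\ge0$ and $\re z\ge-\beta'$. Once $T\ge2M$, the real part of~\eqref{eq:scaled} gives $\xi\le2(\beta'+M)$, and then $|z|$ is bounded as well. Solutions for infinitely many $N$ would thus have a limit point with $z+\hat\nu(z)=-\xi$, contrary to~\eqref{eq:adm}. This proves the claim, which does not involve the graph.

Consequently, $\rho(\mu)\ge a(1+\beta'/T)=1+(2\beta'-o(1))/\ln\ln N$. Letting $\beta'$ approach $\beta^\star$ proves the second bound. For the first, take $\nu=\nu_N=\ee^{-1}\delta_1$ and let $\beta'$ approach $1$.
\end{proof}

The upper bounds start from a consequence of the effort constraint in the frequency domain.

\begin{lem}[Necessary condition for no extra effort]\label{lem:nec}
If $E(\mu)\le1$, then for $\re s>0$ and $\vect{v}\in\vect{1}^\perp$,
\begin{equation}\label{eq:res}
(\re s)\,|K(s)|\,\|\vect{v}\|\le\|(s\vect{I}+K(s)\LL)\vect{v}\|.
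\end{equation}
In particular,
\begin{equation}\label{eq:Kreal}
|K(s)|\le s/(s-\lambda_2)\qquad\text{for real }s>\lambda_2.
\end{equation}
\end{lem}
\begin{proof}
Restricted to $\vect{1}^\perp$, the transform $\hat{\vect{V}}(s)$ is analytic on $\re s>0$ and has norm at most $1/\re s$. By~\eqref{eq:Vhat} and analytic continuation, $\hat{\vect{V}}(s)(s\vect{I}+K(s)\LL)\vect{v}=K(s)\vect{v}$ there. This gives~\eqref{eq:res}. For an eigenvector of $\lambda_2$ and real $s>0$, it yields $s|K(s)|\le s+\lambda_2|K(s)|$, and~\eqref{eq:Kreal} follows.
\end{proof}

Let $\TT_n$ be the complete binary tree of depth $n$ with unit weights, which has $2^{n+1}-1$ nodes. On this graph, only a very long delay can give a noticeable acceleration. The delayed term then replays the fast initial transient, and the tree amplifies this replay by a factor of order $\sqrt n$.

\begin{thm}[Limit for one delay]\label{thm:one}
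As $n\to\infty$, we have $R_1(\TT_n)\le1+(2+o(1))/\ln n$.
\end{thm}
\begin{proof}
The vector that is $0$ at the root and $\pm1$ on its two subtrees shows that $\lambda_2\le1/(2^n-1)$. The vector that is $\pm1$ on two sibling leaves and $0$ elsewhere shows that $1$ is an eigenvalue.

Let $n$ be large, and let $\mu=a\delta_0+b\delta_\tau$ satisfy $E(\mu)\le1$. We may assume that $\tau>0$, since $\tau=0$ is covered by $b=0$. We may also assume that $\rho=\rho(\mu)>\sigma$, where $\sigma=(1+1/n)\lambda_2$. Integrating~\eqref{eq:alg} step by step gives, for $0\le t<\tau$,
\begin{align}
\vect{V}(t)&=a\,\ee^{-at\LL},\label{eq:V0}\\
\vect{V}(\tau+t)&=a\,\ee^{-a(\tau+t)\LL}+b\,\ee^{-at\LL}-b\,(at\LL)\ee^{-at\LL}.\label{eq:V1}
\end{align}
The value at $0$ and the jump at $\tau$ show that $|a|\le1$ and $|b|\le2$.

\emph{Step 1: the delay is long.} The function $s+\lambda_2K(s)$ has no zero in $(-\rho,\infty)$, so it is positive there. Thus $K(-\sigma)>1+1/n$, and in particular $b>0$. Suppose that $\tau\le\lambda_2^{-1/3}$. Then~\eqref{eq:Kreal} at $s=\lambda_2^{2/3}$ gives
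\[
K(-\sigma)\le K(s)+2(\ee^{\sigma\tau}-\ee^{-s\tau})\le1+O(\lambda_2^{1/3}),
\]
a contradiction. Hence $\tau>(2^n-1)^{1/3}$.

\emph{Step 2: acceleration needs delayed gain.} Let $g=\rho/\lambda_2-a>0$. Lemma~\ref{lem:scalar}(a) gives $\lambda_2\tau\le1/g$, so $\rho\tau\le1+a/g$. Letting $s\downarrow-\rho$ in $s+\lambda_2K(s)>0$ gives $b\,\ee^{\rho\tau}\ge g$. Therefore,
\begin{equation}\label{eq:bg}
b\ge g\,\ee^{-1-a/g}.
\end{equation}

\emph{Step 3: $a\ge1/20$.} If $a\le1/2$, then $g>1/2$, and~\eqref{eq:bg} gives $b\ge\ee^{-2}/2>1/15$. The mode with eigenvalue $1$ is stable, so $b\le|a|+\pi/\tau$ by Lemma~\ref{lem:scalar}(b). Hence $|a|\ge1/20$. If $a$ were negative,~\eqref{eq:V0} on that mode would give $|a|\ee^{|a|\tau}\le1$, contrary to Step~1.

\emph{Step 4: effort limits the delayed gain.} Put $t=n/(44a)$. By Steps~1 and~3, $t<\tau$. Applying~\eqref{eq:V1} to the vector of Lemma~\ref{lem:tree}(b), we get
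\[
1\ge b\big(\sqrt n/33-1/4\big)-a-b,
\]
so $b=O(n^{-1/2})$. Since $a\le1$,~\eqref{eq:bg} now gives $g\,\ee^{-1/g}=O(n^{-1/2})$. The left side increases with $g$, and so $g\le(2+o(1))/\ln n$. Finally, $\rho/\lambda_2=a+g\le1+g$.
\end{proof}

A smooth distribution of delays need not produce the abrupt replay in~\eqref{eq:V1}, so the general case requires another graph. For $n\ge36$, let $\TT_n'$ be $\TT_n$ with an extra edge of weight $2^{-n}$ between every two leaves. Let $\HH_n$ be the Cartesian product of $\TT_n'$, with all its weights multiplied by $\sqrt n$, and $n$ two-node graphs with weights $(1+j/\sqrt n)/2$, $0\le j<n$. It has $2^n(2^{n+1}-1)$ nodes. Set $\eta=11/\sqrt n$. By Lemma~\ref{lem:H}, $\HH_n$ has the following properties.
\begin{itemize}
\item[(P1)] $\lambda_2=1$, and $1+j/\sqrt n$ is an eigenvalue for $0\le j<n$.
\item[(P2)] For every complex $\lambda$ with $\re(1/\lambda)\ge\eta$, some nonzero $\vect{v}\in\vect{1}^\perp$ satisfies $\|(\LL-\lambda\vect{I})\vect{v}\|\le\eta\|\vect{v}\|$.
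\end{itemize}
We first use (P2) to show that delays shorter than about $\frac12\ln n$ can only act like current feedback.

\begin{lem}[Moderate delays have no effect on $\HH_n$]\label{lem:moderate}
Fix $c\in(0,1/2)$ and $s_0\in(1,1/(2c))$, and let $T=c\ln n$. For $\mu\ge0$ with $E(\mu)\le1$ on $\HH_n$, put $m=\mu([0,T])$ and $Q(s)=\int_{(T,\infty)}\ee^{-s\theta}\mu(\dd\theta)$. Then, uniformly in $\mu$, both $K(1/T)$ and $m$ are at most $1+o(1/T)$, and
\begin{equation}\label{eq:split}
K(s)=m+Q(s)+o(1/T)\quad\text{uniformly on }|s|\le s_0.
\end{equation}
\end{lem}
\begin{proof}
Suppose that $\re s>0$ and $\re(K(s)/s)\le-\eta$. Then (P2) applies to $\lambda=-s/K(s)$, and~\eqref{eq:res} gives $\re s\le\eta$. Therefore, $\phi(s)=K(s)/s+\eta$ has positive real part on $\re s>\eta$. By Lemma~\ref{lem:omit}(a),
\begin{equation}\label{eq:harnack}
-\phi'(s)\le\phi(s)/(s-\eta)\qquad\text{for real }s>\eta.
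\end{equation}
That is, $(s-\eta)\phi(s)$ is nondecreasing. We compare its values at $1/T$ and $n^{1/4}$ and use~\eqref{eq:Kreal} to get
\[
(1-\eta T)K(1/T)\le K(n^{1/4})+\eta\,n^{1/4}\le1+O(n^{-1/4}).
\]
This proves the bound on $K(1/T)$. For $s\ge2\eta$,~\eqref{eq:harnack} also gives
\[
-K'(s)\le\frac{\eta K(s)}{s(s-\eta)}+\frac{\eta s}{s-\eta}\le2\eta\Big(\frac{K(s)}{s^2}+1\Big).
\]
Since $\mu\ge0$, it follows that
\[
\int_{[0,T]}\theta\,\mu(\dd\theta)\le-\ee\,K'(1/T)=O(T^2n^{-1/2}).
\]
For $|s|\le s_0$ and $\theta\le T$ we have $|\ee^{-s\theta}-1|\le s_0\,\theta\,n^{cs_0}$. The error in~\eqref{eq:split} is thus $O(T^2n^{cs_0-1/2})=o(1/T)$. Taking $s=1/T$ in~\eqref{eq:split} gives the bound on $m$.
\end{proof}

Next, we use (P1) to show that the long delays, after rescaling, converge to an admissible measure.

\begin{thm}[Limit for nonnegative delay distributions]\label{thm:all}
As $n\to\infty$, we have $R_+(\HH_n)\le1+(2\beta^\star+o(1))/\ln n$.
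\end{thm}
\begin{proof}
Suppose not. Then there are $c\in(0,1/2)$, $\beta'>\beta>\beta^\star$ and, for infinitely many $n$, designs $\mu_n\ge0$ with $E(\mu_n)\le1$ and $\rho(\mu_n)\ge1+\beta'/T$, where $T=c\ln n$. We use Lemma~\ref{lem:moderate}, add a subscript $n$ to $K$, $m$ and $Q$, and pass to subsequences without changing the notation. Let $F_n(s)=s/K_n(s)$. Since $\mu_n\neq0$, we have $F_n(0)=0$. By (P1), $F_n$ omits the values $-1-j/\sqrt n$, $0\le j<n$, on $\re s>-1-\beta'/T$.

\emph{Step 1: the limit on $\re s>-1$.} We may assume that $m_n\to m_\infty\in[0,1]$. For fixed $s\in(0,1)$, we have $Q_n(s)\le\ee^{1-sT}K_n(1/T)\to0$, so $K_n(s)\to m_\infty$. Now apply Lemma~\ref{lem:omit}(b) on $\re s>-1$. If $m_\infty=0$, then $F_n\to\infty$ there, which contradicts $F_n(0)=0$. Hence $F_n(s)\to s/m_\infty$. This limit omits $-1$ on $\re s>-1$, so $m_\infty=1$. By~\eqref{eq:split},
\begin{equation}\label{eq:Qsmall}
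Q_n(-\sigma)\to0\qquad\text{for every fixed }\sigma\in(0,1).
\end{equation}

\emph{Step 2: rescaling near $s=-1$.} Define a nonnegative measure $\nu_n$ on $[1,\infty)$ by $\hat\nu_n(z)=TQ_n(-m_n+z/T)$, and let $f_n(z)=T\big(1+F_n(-m_n+z/T)\big)$. By~\eqref{eq:split},
\begin{equation}\label{eq:fn}
f_n(z)=\frac{z+\hat\nu_n(z)+o(1)}{1+\hat\nu_n(z)/T+o(1)}
\end{equation}
uniformly on $|z|\le(s_0-1)T/2$. Because $m_n\le1+o(1/T)$, for large $n$ the function $f_n$ omits the values $-jT/\sqrt n$, $0\le j<n$, on $\re z>-\beta$. Every point of $(-\infty,0]$ is a limit of such values.

\emph{Step 3: $\hat\nu_n$ is bounded at one point.} Let $x_n\ge0$ be the unique solution of $\hat\nu_n(x)=x$. For fixed $h\in(0,1)$ and large $n$,~\eqref{eq:Qsmall} gives $\hat\nu_n(hT)\le TQ_n(-1+h/2)=o(T)$. Hence $x_n=o(T)$.

Suppose that $x_n\to\infty$. The functions $g_n(w)=f_n(x_nw)/x_n$ omit, on $\re w>0$, three values that tend to $0$, $-1$ and $-2$. For real $w>1$, we have $\hat\nu_n(x_nw)\le x_n\ee^{-(w-1)x_n}\to0$, and so $g_n(w)\to w$ by~\eqref{eq:fn}. Lemma~\ref{lem:omit}(b) then gives $g_n(1)\to1$. But~\eqref{eq:fn} and $\hat\nu_n(x_n)=x_n$ give $g_n(1)\to2$. We may therefore assume that $x_n\le X$ for a constant $X$, and so $\hat\nu_n(X)\le X$.

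\emph{Step 4: the limit measure.} The values $f_n(X)$ are bounded. By Lemma~\ref{lem:omit}(b), we may assume that $f_n$ converges on $\re z>-\beta$ to a meromorphic $f\not\equiv\infty$. Suppose that $\hat\nu_n(x)$ is unbounded for some real $x>-\beta$. By monotonicity, $\hat\nu_n\to\infty$ on $(-\beta,x]$ along a subsequence. Then~\eqref{eq:fn} gives $f=\infty$ on this interval, which is impossible.

Thus $\hat\nu_n(x)$ is bounded for every $x>-\beta$. By Helly's theorem, we may assume that $\nu_n$ converges vaguely to a nonnegative measure $\nu$ on $[1,\infty)$. For $\re z>-\beta$, the bound at a point $x\in(-\beta,\re z)$ makes the tails of the integrals $\hat\nu_n(z)$ uniformly small. Hence $\hat\nu(z)$ converges absolutely and $\hat\nu_n(z)\to\hat\nu(z)$. By~\eqref{eq:fn}, $f(z)=z+\hat\nu(z)$. This function is nonconstant, so it omits $(-\infty,0]$ by Step~2 and Lemma~\ref{lem:omit}(b). Therefore $\nu$ is $\beta$-admissible, which contradicts $\beta>\beta^\star$.
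\end{proof}

For a given $N$, take the largest $n$ for which $\TT_n$, respectively $\HH_n$, has at most $N$ nodes. Then $\ln n=\ln\ln N+O(1)$, and Theorems~\ref{thm:design}--\ref{thm:all} yield~\eqref{eq:main1} and~\eqref{eq:main2}.

\begin{rem}[Choosing the split factor at equal effort]{\rm
For one delay, the design~\eqref{eq:design} has $b/a=\ee^{-T-1}/T$ and $\tau=T/(a\lambda_2)$, with $T$ as in Theorem~\ref{thm:design}. It is the algorithm of~\cite{MK} with a slightly reduced gain, the delay called $\tau_2^\star$ there, and the split factor $\mathsf{k}=b/(a+b)=(\ln N)^{-1/2+o(1)}$. A small split factor cannot be avoided. By Steps~3 and~4 in the proof of Theorem~\ref{thm:one}, a single-delay design that gains a factor above $1+1/n$ on $\TT_n$ at no extra effort has $0<\mathsf{k}=O(n^{-1/2})$. For large $n$, this excludes the choices $\mathsf{k}=1/2$ and $\mathsf{k}=1$ discussed in~\cite{MK}.}
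\end{rem}

\section{Numerical Example}\label{sec:ex}
Our theorems are asymptotic, and $1/\ln\ln N$ decays too slowly for them to give estimates at practical sizes. The extra effort caused by delay, however, already appears on small graphs. Consider the cycle on $16$ nodes with unit weights. It has $\lambda_2=2-2\cos(\pi/8)\approx0.15224$ and $\lambda_{16}=4$. Take $\mu=\delta_\tau$, that is, $\mathsf{k}=1$, with $\tau=0.35$. This delay lies in the admissible range $[0,\pi/8)$ of~\cite{MK}.

To bound the rate, we shift $s$ by $0.16$ and apply Lemma~\ref{lem:scalar}(b) with $a=-0.16$ and $b=\lambda_i\ee^{0.16\tau}\in[0.161,4.231]$. The delay bound in that lemma decreases with $b$ and exceeds $0.36$ at $b=4.231$. Hence $\rho\ge0.16$. Also, $s+\lambda_2\ee^{-s\tau}$ is positive at $0$ and negative at $-1.06\lambda_2$. Thus $1.05<\rho/\lambda_2<1.06$.

For the effort, stepwise integration gives
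\[
\vect{V}(4\tau)=\vect{\Phi}(3\tau)=\vect{I}-2\tau\LL+\tfrac12\tau^2\LL^2.
\]
The nonzero entries of each row are
\[
(0.06125,\ 0.455,\ -0.0325,\ 0.455,\ 0.06125).
\]
Let $\LL\vect{x}(0)$ be a $\pm1$ vector with zero sum that matches these signs at five consecutive nodes. At time $4\tau$, the middle agent applies an input of magnitude $1.065$, whereas no input of the standard algorithm exceeds $1$. Hence~\cite[Theorem~IV.3(a)]{MK} does not hold for the inputs of the agents. Here, delay increases the rate by less than $6\%$ and the effort by at least $6.5\%$, so a plain increase of the gain does better.

\section{Conclusion}\label{sec:con}
We found the worst-case advantage of delayed feedback over the standard average consensus algorithm at equal per-agent control effort. For one delay it is $(2+o(1))/\ln\ln N$, and arbitrary nonnegative delay distributions improve it only by the constant factor $\beta^\star\in(1,3]$. The upper bounds concern the worst graph, and particular graphs can admit more acceleration. They do not cover several delayed terms with gains of both signs, or gains that vary with time or between agents. We leave open the exact value of $\beta^\star$, and whether unweighted graphs of bounded degree are extremal in~\eqref{eq:main2}, as they are in~\eqref{eq:main1}.

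\appendices
\section{The extremal constant}
\begin{lem}[Bounds on $\beta^\star$]\label{lem:beta}
The measure $\ee^{-1}\delta_1$ is $1$-admissible, and $1<\beta^\star\le3$.
\end{lem}
\begin{proof}
Write $f(z)=z+\hat\nu(z)$. For $\nu=\ee^{-1}\delta_1$ and $w=z+1$, we have $f=w-1+\ee^{-w}$. If $\re w>0$ and $f$ is real, then $\im w=\ee^{-\re w}\sin(\im w)$. This forces $w$ to be real, and then $f>0$.

Next, let $\nu$ be $\beta$-admissible with $\beta>1$. Then $\sqrt f$ has positive real part on $\re z>-\beta$, and Lemma~\ref{lem:omit}(a) gives $|f'(-1)|\le2f(-1)/(\beta-1)$. Since $\nu$ is supported in $[1,\infty)$,
\[
-f'(-1)=\int\theta\,\ee^{\theta}\nu(\dd\theta)-1\ge f(-1)>0.
\]
Hence $\beta\le3$.

To show that $\beta^\star>1$, let $\beta=1+\epsilon^2$ and $w=z+\beta$, and take
\[
\hat\nu(z)=\ee^{-w}\Big(1+4\epsilon^2+\frac{B\epsilon^6}{(w+\epsilon)^3}\Big),\qquad B,\epsilon>0.
\]
This measure is an atom at $1$ plus a shifted gamma density, and its transform converges for $\re w>-\epsilon$. For $w=\ii\epsilon y$ with $y$ in a bounded interval, Taylor expansion gives
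\begin{align*}
\re f&=\epsilon^2(3-y^2/2)+O(\epsilon^3),\\
\im f&=\epsilon^3\Big[\frac{y^3}6-4y+B\frac{y^3-3y}{(1+y^2)^3}\Big]+O(\epsilon^4).
\end{align*}
Fix $B$ so large that the bracket is positive on $[2,5]$. It is then positive for all $y\ge2$. Fix $Y$ with $Y^2>7(4+B)$, $Y>0$. For small $\epsilon<1/Y$, we have $\re f>0$ for $y\in[0,2]$ and $\im f>0$ for $y\in[2,Y]$. For $\omega=\epsilon y\ge\epsilon Y$, the inequality $\omega-\sin\omega\ge\omega\min\{\omega^2,1\}/7$ gives
\[
\im f\ge\omega\big(\min\{\omega^2,1\}/7-(4+B)\epsilon^2\big)>0.
\]
By conjugate symmetry, $f+\xi$ has no zero on $\re w=0$ for any $\xi\ge0$. Its zeros in $\re w>0$ stay bounded when $\xi$ is bounded, so their number does not depend on $\xi$. This number is zero for large $\xi$, because then $\re(f+\xi)>0$. Thus $\nu$ is $(1+\epsilon^2)$-admissible.
\end{proof}

\section{The extremal graphs}
\begin{lem}[Approximate eigenvectors of the binary tree]\label{lem:tree}
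Let $\LL$ be the Laplacian of $\TT_n$, $n\ge36$.
\begin{itemize}
\item[(a)] If $|\lambda|^2\le\frac23\re\lambda$, there is $\vect{v}\in\vect{1}^\perp$ that vanishes on the leaves, with $\|\vect{v}\|=1$ and $\|(\LL-\lambda\vect{I})\vect{v}\|\le11/n$.
\item[(b)] For $t=n/44$, some $\vect{v}\in\vect{1}^\perp$ with $\|\vect{v}\|=1$ satisfies $\|t\LL\ee^{-t\LL}\vect{v}\|\ge\sqrt n/33-1/4$.
\end{itemize}
\end{lem}
\begin{proof}
(a) The hypothesis gives $(3-\re\lambda)^2/9+(\im\lambda)^2\le1$. For $|\zeta|>1$, the point $2\zeta+1/\zeta$ lies on the centered ellipse with semi-axes $2|\zeta|+1/|\zeta|>3$ and $2|\zeta|-1/|\zeta|>1$, so it differs from $3-\lambda$. Hence both roots of $2\zeta^2-(3-\lambda)\zeta+1$ lie in the closed unit disc. Their product is $1/2$, so we can label them with $|\zeta_1|\le1$ and $|\zeta_2|\le1/\sqrt2$. The sequence $\varphi_j=\sum_{l=0}^{j-1}\zeta_1^{j-1-l}\zeta_2^{l}$ satisfies $\varphi_0=0$, $\varphi_1=1$, $|\varphi_j|\le2+\sqrt2$ and
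\[
(3-\lambda)\varphi_j=\varphi_{j-1}+2\varphi_{j+1}.
\]
At depth $j$, let $\vect{v}$ equal $(1-j/n)\varphi_j$ in the left subtree of the root and the negative of this in the right subtree. Then $\vect{v}\in\vect{1}^\perp$, it vanishes at the root and on the leaves, and $\|\vect{v}\|\ge1-1/n$. Up to sign, $(\LL-\lambda\vect{I})\vect{v}$ equals $0$ at the root, $(2\varphi_{j+1}-\varphi_{j-1})/n$ at depth $1\le j<n$, and $\varphi_{n-1}/n$ on the leaves. Since $3(2+\sqrt2)/(n-1)\le11/n$, normalizing $\vect{v}$ proves (a).

(b) Let $\epsilon=11/n$, so that $t\epsilon=1/4$. Choose $\lambda$ with $\re\lambda=\epsilon$ and $|\lambda|^2=2\epsilon/3$. Take $\vect{v}$ from (a) and put $\vect{w}=(\LL-\lambda\vect{I})\vect{v}$. Then
\[
\ee^{-t\LL}\vect{v}=\ee^{-t\lambda}\vect{v}-\int_0^t\ee^{-(t-\theta)\lambda}\ee^{-\theta\LL}\vect{w}\,\dd\theta,
\]
so $\|\ee^{-t\LL}\vect{v}\|\ge\ee^{-1/4}-1/4>1/2$. Since $\LL\ee^{-t\LL}\vect{v}=\lambda\ee^{-t\LL}\vect{v}+\ee^{-t\LL}\vect{w}$, we obtain
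\[
\|t\LL\ee^{-t\LL}\vect{v}\|\ge\frac{t|\lambda|}2-\frac14=\frac18\sqrt{\frac{2n}{33}}-\frac14\ge\frac{\sqrt n}{33}-\frac14.\qedhere
\]
\end{proof}

\begin{lem}[Properties of $\HH_n$]\label{lem:H}
For $n\ge36$, the graph $\HH_n$ satisfies (P1) and (P2).
\end{lem}
\begin{proof}
Let $\LL'$ be the Laplacian of $\TT_n'$, and let $\vect{v}$ be a real vector whose entries on the leaves sum to zero. The added edges contribute $\sum_{\text{leaves}}v_i^2$ to $\vect{v}^\top\LL'\vect{v}$. A tree edge with parent $i$ and child $j$ contributes
\[
(v_i-v_j)^2\ge(1-1/\sqrt2)\,v_i^2+(1-\sqrt2)\,v_j^2.
\]
In the sum, $v_i^2$ has coefficient $2-\sqrt2$ at the root and on the leaves, and $3-2\sqrt2$ elsewhere. By the Courant--Fischer theorem, the second eigenvalue of $\sqrt n\,\LL'$ is at least $(3-2\sqrt2)\sqrt n>1$. The Laplacian eigenvalues of a Cartesian product are the sums of one eigenvalue from each factor, and the $j$th two-node factor has eigenvalues $0$ and $1+j/\sqrt n$. This proves (P1).

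If $\re(1/\lambda)\ge\eta$, then $\lambda'=\lambda/\sqrt n$ satisfies $|\lambda'|^2\le\frac23\re\lambda'$. Take the vector of Lemma~\ref{lem:tree}(a) for $\lambda'$. It vanishes on the leaves, so the added edges do not act on it. Extend it to $\HH_n$ by making it constant in the other coordinates. The extension has zero sum and norm $1$, and its residual for $\lambda$ is at most $\sqrt n\cdot11/n=\eta$. This proves (P2).
\end{proof}

\end{document}
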